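# A Direct Proof of the Level Set Theorem for Robust Data-Driven Quasiconcave Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the problem of maximizing the worst case over all monotone, Lipschitz, quasiconcave functions that lie above a finite data sample. Wu, Haskell, Huang, and Xu found the upper level sets of this worst-case objective and deduced that binary search maximizes it exactly. Their proof passes through a representation by kinked majorants, a disjunctive program, a linear program, and its dual. We give a proof that needs none of these. We write down one max–min function, check that it is admissible, and check that every admissible function dominates it. Correctness of binary search then reduces to comparing two monotone sequences. The permutation invariant and non-monotone versions follow in the same way. The admissible functions are defined on the whole space, as the original proof tacitly requires. A two-point example shows that the results can fail if the functional properties are imposed only on the compact set of outcomes.

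**Keywords:** quasiconcave envelope, Lipschitz functions, upper level sets, robust optimization, binary search

## 1 Introduction

A decision maker often has to optimize an objective that is known only through a few observations and some qualitative properties. Suppose a decision $z\in\mathcal Z$ produces an outcome $G(z)$ in a set $\mathcal X\subset\mathbb R^N$, and outcomes are scored by an unknown function $f$. We know that $f$ is monotone, quasiconcave, and $L$-Lipschitz, and we have lower bounds for it at $J$ points. If $\mathcal U$ denotes the set of all such functions, the robust optimization (RO) problem is

$$\max_{z\in\mathcal Z}\ \psi_{\mathcal U}(G(z)),\qquad \psi_{\mathcal U}(x)\triangleq\inf_{f\in\mathcal U}f(x).\tag{1}$$

The main theorem of Wu et al. (2025, Theorem 4.4) gives a polyhedral description of every upper level set of $\psi_{\mathcal U}$. Their Theorem 5.3 concludes that logarithmically many convex programs suffice to solve Problem (1). The purpose of this paper is to prove both results more simply.

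The existing proof has four stages.

1. It imports from Haskell et al. (2022) a representation of Lipschitz quasiconcave functions by kinked majorants, which goes back to Plastria (1985). This expresses $\psi_{\mathcal U}(x)$ as the value of a disjunctive program.
2. It removes the inactive constraints of that program.
3. It passes to a linear program by a case analysis.
4. It applies strong duality and eliminates a dual variable.

The companion paper of Wu et al. (2022), on preference robust optimization, is also built on kinked majorants. We know of no earlier proof that avoids them.

Our ingredients have clear precedents. Building an extremal Lipschitz function from maxima or minima of simple ones is the method of McShane (1934). When there is no Lipschitz bound, Haskell et al. (2018, Theorem 4.3(iii)) identify the upper level sets of the quasiconcave envelope with convex hulls of data points. Our minimality step is theirs, applied to translated points. Mukherjee et al. (2024) use monotone convex hulls to build a piecewise constant interpolant.

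The functions $h_j$ below are, up to sign and scale, risk measures generated by acceptance sets (Artzner et al., 1999). Delage and Li (2018) use acceptance sets to compute worst-case convex risk measures. Brown et al. (2012) and Haskell et al. (2018) represent quasiconcave functions by families of risk measures. Closest of all, Wu et al. (2025, Appendix A) represent $\psi_{\mathcal U}$ through essentially the same $h_j$, but they derive this *from* their level set theorem. Our observation is that a formula in the $h_j$ can be verified first, straight from the definitions.

The paper contributes the following.

- **(Theory)** We prove that $\psi_{\mathcal U}=\max_j\min\{v_j,h_j\}$, where the $v_j$ are the data values, and obtain the level set theorem at the same time. The proof uses no duality, separation theorem, subgradient, or cited result.
- **(Computation)** We read off the correctness of binary search from this formula. Ties among the data values need no special treatment.
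- **(Modeling)** We show that the domain of the admissible functions matters, and we confirm that our $\psi_{\mathcal U}$ is exactly the function analyzed in the original proof.

Sections 2 and 3 set up the model. Sections 4 and 5 state the two theorems, Section 6 gives the example, and Section 7 concludes. The main proofs are in Appendices A and B. Appendices C and D treat the two variants of the model.

**Notation.** We write $[J]=\{1,\dots,J\}$, and $\vec 1$ for the all-ones vector. Inequalities between vectors are component-wise, and $\operatorname{conv}$ denotes the convex hull.

## 2 Preliminaries

We keep the standing assumptions of Wu et al. (2025).

**Assumption 2.1.** The sets $\mathcal Z\subset\mathbb R^T$ and $\mathcal X\subset\mathbb R^N$ are nonempty, convex, and compact. Every component of $G:\mathcal Z\to\mathcal X$ is concave.

The convexity assumptions serve to make the subproblems of Section 5 convex. The proofs of the two main theorems do not use them.

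**Definition 2.1.** Let $L>0$. A real function $f$ on a convex subset of $\mathbb R^N$ is

(a) *quasiconcave* if $\{f\ge t\}$ is convex for every $t\in\mathbb R$;

(b) *monotone* if $x\le y$ implies $f(x)\le f(y)$;

(c) *$L$-Lipschitz* if $|f(x)-f(y)|\le L\|x-y\|_\infty$ for all $x,y$.

Properties (b) and (c) pass to real-valued pointwise maxima and minima of arbitrary families. To see this, take the maximum or minimum over the family on both sides of $f(x)\le f(y)$, or of $f(x)\le f(y)+L\|x-y\|_\infty$.

## 3 Robust Optimization Problem

The data are points $\theta_1,\dots,\theta_J\in\mathbb R^N$, not necessarily distinct, with arbitrary real lower bounds $v_1,\dots,v_J$. We sort them so that $v_1\ge\dots\ge v_J$, and we put $v_{J+1}=-\infty$. The ambiguity set in Problem (1) is

$$\mathcal U\triangleq\{f:\mathbb R^N\to\mathbb R\mid f\text{ is monotone, quasiconcave, $L$-Lipschitz, and } f(\theta_j)\ge v_j\ \forall j\in[J]\}.$$

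The domain needs a comment. Wu et al. (2025) introduce their functions on $\mathcal X$. However, the envelope result behind their proof (their Theorem 2.2(iv)) and their Propositions 4.2 and 4.3 are stated on the whole space. What their argument analyzes is the optimal value of

$$\inf_{t,\,\xi}\ \big\{t\ :\ t+\max\{\langle\xi,\theta_j-x\rangle,0\}\ge v_j\ \ \forall j\in[J],\ \ \xi\ge0,\ \|\xi\|_1\le L\big\}.\tag{2}$$

Proposition 4.2 shows that this value is our $\psi_{\mathcal U}(x)$, for every data sample and every $x$.

For data points in $\mathcal X$, one could instead use the class $\mathcal U_{\mathcal X}$, defined like $\mathcal U$ but with functions $f:\mathcal X\to\mathbb R$. Section 6 shows that both theorems are false in general under that reading.

## 4 Upper Level Sets

Following Wu et al. (2025), put $\tilde\theta_i\triangleq\theta_i-(v_i/L)\vec1$. For $t\le v_1$, let $\kappa(t)$ be the index with $v_{\kappa(t)+1}<t\le v_{\kappa(t)}$. Thus $v_j\ge t$ exactly when $j\le\kappa(t)$. Let $\Delta_j$ be the set of probability vectors in $\mathbb R^J$ supported on $[j]$.

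**Definition 4.1.** For $t\le v_1$, let

$$P_t\triangleq\Big\{x\in\mathbb R^N\ \Big|\ x\ge\sum_i p_i\tilde\theta_i+(t/L)\vec1\ \text{ for some }p\in\Delta_{\kappa(t)}\Big\}.$$

Equivalently,

$$P_t=\operatorname{conv}\{y_i(t): i\le\kappa(t)\}+\mathbb R^N_{\ge0},\qquad y_i(t)\triangleq\theta_i-\frac{v_i-t}{L}\,\vec1.\tag{3}$$

The point $y_i(t)$ is as far down the diagonal from $\theta_i$ as one can go while the Lipschitz bound still guarantees a value of at least $t$.

**Definition 4.2.** For $j\in[J]$ and $x\in\mathbb R^N$, let

$$h_j(x)\triangleq\max_{p\in\Delta_j}\ \min_{n\in[N]}\ L\Big(x-\sum_i p_i\tilde\theta_i\Big)_n .$$

The maximum is attained because $\Delta_j$ is compact. The simplices $\Delta_j$ are nested, so the definitions give

$$h_1\le h_2\le\dots\le h_J\qquad\text{and}\qquad P_t=\{h_{\kappa(t)}\ge t\}.\tag{4}$$

**Theorem 4.1.** *The function $\psi_{\mathcal U}$ belongs to $\mathcal U$, and*

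$$\psi_{\mathcal U}(x)=\max_{j\in[J]}\ \min\{v_j,\ h_j(x)\}\qquad\text{for all }x\in\mathbb R^N.\tag{5}$$

*For every $t\le v_1$ we have $\{\psi_{\mathcal U}\ge t\}=P_t$. In particular,*

$$\{x\in\mathcal X:\psi_{\mathcal U}(x)\ge t\}=\mathcal X\cap P_t .$$

The last identity is Theorem 4.4 of Wu et al. (2025). The complete proof is in Appendix A.1.

The next proposition only compares the formulations in Section 3. No other proof depends on it.

**Proposition 4.2.** *(i) For every $x\in\mathbb R^N$, the value of Problem (2) is $\psi_{\mathcal U}(x)$.*

*(ii) Suppose all $\theta_i$ lie in $\mathcal X$, and let $\psi_{\mathcal U_{\mathcal X}}=\inf_{f\in\mathcal U_{\mathcal X}}f$. Then $\psi_{\mathcal U_{\mathcal X}}\le\psi_{\mathcal U}$ on $\mathcal X$. If $t\le v_1$ and $y_i(t)\in\mathcal X$ for all $i\le\kappa(t)$, then $\{\psi_{\mathcal U_{\mathcal X}}\ge t\}=\mathcal X\cap P_t$.*

## 5 Binary Search

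For $j\in[J]$, consider the convex program

$$\mathscr G_j:\qquad\max_{z\in\mathcal Z,\ t\in\mathbb R,\ p\in\Delta_j}\Big\{t\ :\ G(z)\ge\sum_ip_i\tilde\theta_i+(t/L)\vec1\Big\},$$

and call its value $w_j$. For fixed $z$, the largest feasible $t$ is $h_j(G(z))$. Hence

$$w_j=\max_{z\in\mathcal Z}h_j(G(z)),\qquad w_1\le\dots\le w_J.\tag{6}$$

The algorithm of Wu et al. (2025) calls for optimal solutions of these programs, so it presupposes that they exist, and we do the same. They do exist whenever the components of $G$ are upper semicontinuous, by compactness of $\mathcal Z\times\Delta_j$.

**Algorithm 1** (Wu et al., 2025).

1. Set $a=1$ and $b=J$.
2. While $a<b$, let $j=\lfloor(a+b)/2\rfloor$ and solve $\mathscr G_j$. If $w_j\le v_{j+1}$, set $a=j+1$. Otherwise set $b=j$.
3. Let $k=a$ and solve $\mathscr G_k$. Return its optimal decision $z^*$ and the value $\min\{v_k,w_k\}$.

By (5) and (6), the optimal value of Problem (1) is $\max_j\min\{v_j,w_j\}$. The $v_j$ are non-increasing and the $w_j$ are non-decreasing, and the algorithm finds where the two sequences cross.

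**Theorem 5.1.** *The decision $z^*$ returned by Algorithm 1 is optimal for Problem (1), and $\psi_{\mathcal U}(G(z^*))=\min\{v_k,w_k\}$. The algorithm solves at most $\lceil\log_2J\rceil$ programs in its loop and one more at the end.*

This is Theorem 5.3 of Wu et al. (2025). The count appears there as $\log J$ in the statement and as $O(\log J)$ in the proof. The count above is exact for this algorithm when $J$ is a power of two.

## 6 Numerical Example

We run Algorithm 1 on a small instance, and then use the instance to show that $\mathcal U$ cannot be replaced by $\mathcal U_{\mathcal X}$. Take $L=1$, $\mathcal X=[0,6]^2$, and

$$\theta_1=(6,0),\quad v_1=3,\qquad\theta_2=(0,6),\quad v_2=0.$$

Then $\tilde\theta_1=(3,-3)$ and $\tilde\theta_2=(0,6)$. Let $\mathcal Z$ be the segment from $z'=(2,0)$ to $z''=(0,11/2)$, and let $G(z)=z$.

### 6.1 Functions on the Whole Space

We have $h_1(x)=\min\{x_1-3,\,x_2+3\}$, so $w_1=-1\le v_2$ and the algorithm selects $k=2$. Taking the inner product of the constraint of $\mathscr G_2$ with $(3,1)$ gives $3z_1+z_2\ge6+4t$. On $\mathcal Z$ we have $3z_1+z_2\le6$, with equality only at $z'$. Moreover, $z'=\frac23\tilde\theta_1+\frac13\tilde\theta_2\in P_0$. So the algorithm returns $z'$ with value $0$.

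### 6.2 Functions on the Outcome Set Only

On $\mathcal X$, define

$$f(x)=\max\Big\{x_1-3,\ \min\Big\{0,\ \frac{2x_1+x_2-6}{3}\Big\}\Big\}.$$

This function is monotone and $1$-Lipschitz, with $f(\theta_1)=3$ and $f(\theta_2)=0$. Its upper level sets are convex:

- For $t>0$, the set is $\{x\in\mathcal X:x_1\ge3+t\}$.
- For $t\le0$, it is $\{x\in\mathcal X:2x_1+x_2\ge6+3t\}$, because $x_1\ge3+t$ and $x_2\ge0$ already imply this inequality.

Hence $f\in\mathcal U_{\mathcal X}$. Using $\|z''-\theta_2\|_\infty=1/2$ for the last inequality, we get

$$\psi_{\mathcal U_{\mathcal X}}(z')\le f(z')=-\tfrac23<-\tfrac12\le\psi_{\mathcal U_{\mathcal X}}(z'').$$

For $\mathcal U_{\mathcal X}$, then, the point $z'\in\mathcal X\cap P_0$ is not in the upper level set at $0$, and the decision returned by the algorithm is not optimal.

The cause is that $f$ has no extension belonging to $\mathcal U$. For the general failure of Lipschitz quasiconvex extension from convex bodies, see De Bernardi and Veselý (2026, Theorem 5.3).

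## 7 Conclusion

The ambiguity set $\mathcal U$ has a least element, given by formula (5). Verifying this formula proves the level set theorem and reduces the analysis of binary search to two monotone sequences. The kinked-majorant program, where the earlier proof started, becomes a consequence. When the functional properties are trusted only on $\mathcal X$, formula (5) is an upper bound that can be strict. Efficient algorithms for that smaller envelope would be a natural next step.

# Appendix

## A Proofs for Section 4

### A.1 Proof of Theorem 4.1

Let $\varphi\triangleq\max_j\min\{v_j,h_j\}$, and note that $\varphi\le v_1$.

*Step 1: the upper level sets of $\varphi$.* For $t\le v_1$, Eq. (4) gives

$$\varphi(x)\ge t\iff h_j(x)\ge t\text{ for some }j\le\kappa(t)\iff h_{\kappa(t)}(x)\ge t\iff x\in P_t.$$

*Step 2: $\varphi\in\mathcal U$.* By Step 1 and Eq. (3), every nonempty upper level set of $\varphi$ is convex, so $\varphi$ is quasiconcave. It is built by maxima and minima from constants and functions of the form $x\mapsto Lx_n+c$, so it is monotone and $L$-Lipschitz. Choosing $p_j=1$ in Definition 4.2 gives $h_j(\theta_j)\ge v_j$, so $\varphi(\theta_j)\ge v_j$.

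*Step 3: $f\ge\varphi$ for every $f\in\mathcal U$.* Fix $x$ and put $t=\varphi(x)$, so that $x\in P_t$. For $i\le\kappa(t)$ we have $v_i\ge t$, and therefore

$$f(y_i(t))\ \ge\ f(\theta_i)-L\|\theta_i-y_i(t)\|_\infty\ \ge\ v_i-(v_i-t)\ =\ t.$$

By Eq. (3), $x\ge y$ for some convex combination $y$ of these points $y_i(t)$. Monotonicity and quasiconcavity give $f(x)\ge f(y)\ge t$.

Steps 2 and 3 show that $\psi_{\mathcal U}=\varphi\in\mathcal U$, and Step 1 gives its upper level sets. ∎

### A.2 Proof of Proposition 4.2

(i) Suppose $(t,\xi)$ is feasible for Problem (2). The function $y\mapsto t+\max\{\langle\xi,y-x\rangle,0\}$ is monotone, $L$-Lipschitz, and lies above the data. It is quasiconcave because it is a non-decreasing function of a linear form. So it belongs to $\mathcal U$, and evaluating it at $x$ gives $t\ge\psi_{\mathcal U}(x)$.

Conversely, let $t>\psi_{\mathcal U}(x)$. If $t>v_1$, then $(t,0)$ is feasible. Otherwise $x$ lies outside the convex set $P_t$, and the separating hyperplane theorem gives $\xi\ne0$ with $\langle\xi,y-x\rangle\ge0$ for all $y\in P_t$. Since $P_t+\mathbb R^N_{\ge0}=P_t$, we have $\xi\ge0$, and we scale so that $\|\xi\|_1=L$. Taking $y=y_i(t)$ yields $t+\langle\xi,\theta_i-x\rangle\ge v_i$ for $i\le\kappa(t)$. The remaining constraints hold because $t>v_i$ for $i>\kappa(t)$. So $(t,\xi)$ is feasible.

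(ii) The restriction of $\psi_{\mathcal U}$ to $\mathcal X$ belongs to $\mathcal U_{\mathcal X}$. This gives the inequality and the inclusion $\{\psi_{\mathcal U_{\mathcal X}}\ge t\}\subset\mathcal X\cap P_t$. For the reverse inclusion, the points $y_i(t)$ and their convex combinations lie in $\mathcal X$. The argument of Step 3 therefore gives $f(x)\ge t$ for all $f\in\mathcal U_{\mathcal X}$ and $x\in\mathcal X\cap P_t$. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

Each pass of the loop reduces the number $m=b-a+1$ of candidates to at most $\lceil m/2\rceil$, which gives the count.

Two conditions hold at the start and are preserved by each update: $w_b>v_{b+1}$, and either $a=1$ or $w_{a-1}\le v_a$. At termination $a=b=k$. Put $\nu=\min\{v_k,w_k\}$. Since $(v_j)$ is non-increasing and $(w_j)$ is non-decreasing, the two conditions give

$$w_j\le w_{k-1}\le\nu\quad\text{for }j<k,\qquad\qquad v_j\le v_{k+1}\le\nu\quad\text{for }j>k.$$

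Thus $\max_j\min\{v_j,w_j\}=\nu$. By (5) and (6), every $z\in\mathcal Z$ satisfies

$$\psi_{\mathcal U}(G(z))\ \le\ \max_j\min\{v_j,w_j\}\ =\ \nu\ =\ \min\{v_k,h_k(G(z^*))\}\ \le\ \psi_{\mathcal U}(G(z^*)).$$

So $z^*$ is optimal, and taking $z=z^*$ shows that its value is $\nu$. ∎

## C Permutation Invariance

Let $N=MK$, and view $x\in\mathbb R^N$ as an $M\times K$ matrix. Let $\mathcal U^\dagger$ consist of those $f\in\mathcal U$ with $f(Qx)=f(x)$ for every $x$ and every $M\times M$ permutation matrix $Q$.

Let $\mathcal B$ be the set of nonnegative $M\times M$ matrices whose row and column sums all equal one. We use the theorem of Birkhoff (1946) that $\mathcal B$ is the convex hull of the permutation matrices. Define

$$h_j^\dagger(x)\triangleq\max\Big\{\sum_ip_iv_i-Lq\ \Big|\ p\in\Delta_j,\ q\ge0,\ R_i\in p_i\mathcal B\ \ \forall i,\ \ \sum_iR_i\theta_i\le x+q\vec1\Big\}.$$

This is a feasible linear program whose objective is bounded above, and its value is non-decreasing in $j$. The following result recovers Theorems B.2 and B.4 of Wu et al. (2025).

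**Theorem C.1.** *For $t\le v_1$, we have $\{\psi_{\mathcal U^\dagger}\ge t\}=\{h^\dagger_{\kappa(t)}\ge t\}$. Theorem 5.1 holds for $\mathcal U^\dagger$ when $\mathscr G_j$ is replaced by $\max_{z\in\mathcal Z}h_j^\dagger(G(z))$.*

*Proof.* Let $\mathcal U'$ be the ambiguity set of the enlarged sample consisting of all pairs $(Q\theta_i,v_i)$. Then $\mathcal U^\dagger\subset\mathcal U'\subset\mathcal U$. Each map $f\mapsto f(Q\,\cdot)$ is a bijection of $\mathcal U'$, so $\psi_{\mathcal U'}$ is permutation invariant. It lies in $\mathcal U'$ by Theorem 4.1, and hence in $\mathcal U^\dagger$. Therefore $\psi_{\mathcal U^\dagger}=\psi_{\mathcal U'}$.

Apply Theorem 4.1 to $\mathcal U'$, and group the convex weights by $i$. By Birkhoff's theorem, $\psi_{\mathcal U^\dagger}(x)\ge t$ holds exactly when some $p\in\Delta_{\kappa(t)}$ and $R_i\in p_i\mathcal B$ satisfy

$$x\ge\sum_iR_i\theta_i-\bar q\,\vec1,\qquad\text{where }\ \bar q=\frac1L\Big(\sum_ip_iv_i-t\Big).$$

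Here $\bar q\ge0$, and $\bar q$ is the largest $q$ with $\sum_ip_iv_i-Lq\ge t$. So the condition is equivalent to $h^\dagger_{\kappa(t)}(x)\ge t$.

As in Step 1 of Appendix A.1, the function $\max_j\min\{v_j,h_j^\dagger\}$ has these same upper level sets. Both it and $\psi_{\mathcal U^\dagger}$ are at most $v_1$, so they are equal. Thus (5) and (6) hold with $h_j^\dagger$ in place of $h_j$, and Appendix B uses nothing else. ∎

## D Non-Monotone Functions

Let $\mathcal U^\circ$ be defined like $\mathcal U$, but without monotonicity and with the Lipschitz condition taken in any norm $\|\cdot\|$. Put

$$h_j^\circ(x)\triangleq\max_{p\in\Delta_j}\Big\{\sum_ip_iv_i-L\Big\|x-\sum_ip_i\theta_i\Big\|\Big\}.$$

For the $\infty$-norm, $\max_{z\in\mathcal Z}h_j^\circ(G(z))$ is the non-monotone subproblem of Wu et al. (2025, Appendix E). It is a convex program when $G$ is affine.

**Theorem D.1.** *We have $\psi_{\mathcal U^\circ}=\max_j\min\{v_j,h_j^\circ\}$, and $\{\psi_{\mathcal U^\circ}\ge t\}=\{h^\circ_{\kappa(t)}\ge t\}$ for $t\le v_1$. Theorem 5.1 holds for $\mathcal U^\circ$ when $\mathscr G_j$ is replaced by $\max_{z\in\mathcal Z}h_j^\circ(G(z))$.*

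*Proof.* Each $h_j^\circ$ is concave, since the maximand is jointly concave in $(x,p)$. It is also $L$-Lipschitz, non-decreasing in $j$, and at least $v_j$ at $\theta_j$. As in Steps 1 and 2 of Appendix A.1, the function $\varphi^\circ=\max_j\min\{v_j,h_j^\circ\}$ has the stated upper level sets and belongs to $\mathcal U^\circ$.

Now let $f\in\mathcal U^\circ$, fix $x$, and put $t=\varphi^\circ(x)$. For $i\le\kappa(t)$, set $r_i=(v_i-t)/L\ge0$. Since $h^\circ_{\kappa(t)}(x)\ge t$, some $p\in\Delta_{\kappa(t)}$ satisfies

$$\Big\|x-\sum_{i\le\kappa(t)}p_i\theta_i\Big\|\le\sum_{i\le\kappa(t)}p_ir_i.$$

Hence $x=\sum_{i\le\kappa(t)}p_i(\theta_i+r_iu)$ for some $u$ with $\|u\|\le1$. The Lipschitz bound gives $f(\theta_i+r_iu)\ge v_i-Lr_i=t$, and quasiconcavity gives $f(x)\ge t$. So $\psi_{\mathcal U^\circ}=\varphi^\circ$, and Appendix B applies unchanged. ∎
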